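\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{es}[theorem]{Example}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dist}{dist}

\title[The capture threshold for a confined evader]{The exact threshold
for capture of a confined evader in simple motion games with arbitrary gauges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A pursuer and an evader perform simple motions in $\R^n$, $n\ge2$, and the
evader must stay in a convex body. Their speeds are measured by two arbitrary
gauges and are bounded in $L^p$, $1<p\le\infty$, by $\rho$ and $\sigma$. This
covers integral as well as geometric constraints, and neither player need be
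superior in all directions. We find the critical value $\kappa$ of
$\rho/\sigma$. Above it, a pursuer who may leave the body captures in bounded
time. Below it, and at it if $p<\infty$, the evader survives forever. The
number $\kappa$ depends neither on the body nor on $p$. It is also the
threshold for a pursuer confined to the body, provided his gauge is Euclidean
or is a norm in the plane. For two Euclidean norms, $\kappa$ is the second
singular value of the identity map between them. For many pursuers, each player
having one positive definite quadratic integral constraint, we obtain a
necessary and sufficient condition for capture on any convex body.
\end{abstract}
\maketitle

\section{Introduction}

The first question about a pursuit game is how strong the pursuer has to be.
The theory founded by Isaacs \cite{isa}, Pontryagin \cite{pon}, Petrosyan
\cite{pet} and others has a standard sufficient condition: the pursuer should be
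able to reproduce every motion of the evader with something to spare. This is
Pontryagin's condition, and its counterpart for integral constraints is due to
Nikol'skii \cite{nik}.

On a bounded convex set, sharp results are known when the players measure speed
in the same way. In Rado's lion and man game, Besicovitch showed that an equally
fast man escapes in a disc \cite{lit}. Croft \cite{cro} and Ivanov \cite{iva}
determined how many equally fast pursuers are needed in higher dimensions.
Chernous'ko \cite{che} proved that a faster evader avoids any finite number of
pursuers while staying close to a prescribed motion; see also \cite{abr}.

For the integral constraints
$$\int_0^\infty|u_i(t)|^2dt\le\rho_i^2,\qquad\int_0^\infty|v(t)|^2dt\le\sigma^2,$$
Ibragimov \cite{ibr} solved the game with one pursuer on a closed convex set.
Ibragimov and Satimov \cite{is} showed that on such a set a team of pursuers
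wins if its total resource is the larger one. Evasion theorems in the whole
plane were proved in \cite{isa2} and, for constraints on each coordinate, in
\cite{sal}.

Alias, Ibragimov, Ferrara, Salimi and Monsi \cite{src} (see also \cite{fis})
found a different phenomenon. They consider a bounded convex set in the plane
and the constraints
\begin{equation}\label{coord}
\int_0^\infty u_{ij}^2(t)\,dt\le\rho_{ij}^2,\qquad
\int_0^\infty v_j^2(t)\,dt\le\sigma_j^2,\qquad j=1,2.
\end{equation}
Their theorem says that $\sum_i\rho_{i1}^2>\sigma_1^2$ suffices for capture,
however small the positive numbers $\rho_{i2}$ are. Thus the confinement of the
evader replaces a part of the pursuers' superiority. It is natural to ask
exactly how large this part is.

We answer this question for one pursuer, in every dimension $n\ge2$, when the
speeds of the pursuer and the evader are measured by arbitrary gauges $F$ and
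$G$. The standard condition reads $\rho/\sigma>\max F/G$. For a pursuer who may
leave the set, Theorem \ref{main} shows that the true threshold is a minimax
$\kappa(F,G)$ taken over the boundaries of convex sets of covectors. It can be
arbitrarily small in comparison with $\max F/G$. The same threshold holds for a
confined pursuer if $F$ is Euclidean or is a planar norm, but not in general
(Example \ref{thin}). For instance, if the man's velocity set is a symmetric
convex body, the critical speed of a Euclidean lion is the radius of the
thinnest circular cylinder containing that set. Theorem \ref{values} evaluates
$\kappa$ for norms. Theorem \ref{many} solves the game of many pursuers with
integral constraints for planar norms and for arbitrary positive definite
quadratic costs. It implies the theorem of \cite{src} on convex bodies. We know
of no earlier determination of the threshold for two unrelated gauges in $\R^n$.

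Several known ideas are used. The pursuer's strategy contains the parallel
approach \cite{pet}, with a resolving function as in \cite{chi}, and the scheme
of alignment followed by a slow sweep from \cite{src}. Pursuers take turns as in
\cite{is,src}. The evader keeps inside the set by Blackwell's approachability
argument \cite{bla}. He treats several pursuers on separate scales as in
\cite{che,abr}, and uses two-dimensional projections as Pontryagin and
Mishchenko do \cite{pm}. The main new step is the duality expressed by Lemmas
\ref{pursuit} and \ref{evasion}: a single convex set of covectors yields a
capturing strategy, and the absence of such a set yields an evading one.

\section{Statement of the problem}

A \emph{gauge} on $\R^n$ is a finite, convex, positively homogeneous function
$F$ with $F(u)>0$ for $u\ne0$. An even gauge is a norm. A norm is
\emph{Euclidean} if $F(u)^2=u\cdot Au$ for a positive definite matrix $A$. We
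write $h_U(q)=\sup_{u\in U}q\cdot u$ for the support function of a set $U$, and
$F^*=h_{\{F\le1\}}$ for the dual gauge.

Let $n\ge2$ and $1<p\le\infty$. Let $N\subset\R^n$ be a convex body, that is, a
compact convex set with nonempty interior. The pursuers $x_1,\dots,x_m$ and the
evader $y$ move according to
\begin{equation}\label{game}
\dot x_i=u_i,\quad x_i(0)=x_{i0},\qquad \dot y=v,\quad y(0)=y_0\in N.
\end{equation}
We always assume that $x_{i0}\ne y_0$. Gauges $F_i,G$ and positive numbers
$\rho_i,\sigma$ are given, and $\|\cdot\|_p$ is the norm of $L^p(0,\infty)$.

\begin{definition}
Measurable controls $u_i$ and $v$ are \emph{admissible} if
\begin{equation}\label{constr}
\|F_i(u_i)\|_p\le\rho_i,\qquad \|G(v)\|_p\le\sigma,
\end{equation}
and $y(t)\in N$ for all $t\ge0$. The pursuers are called \emph{confined} if
$x_i(t)\in N$, $t\ge0$, is required as well, and \emph{free} otherwise.
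\end{definition}

For $p<\infty$ these are integral constraints. For $p=\infty$ they are geometric
constraints, and the velocity sets are arbitrary convex bodies with the origin
in their interiors.

\begin{definition}
A \emph{strategy of the pursuers} assigns admissible controls $u_1,\dots,u_m$ to
each admissible $v$ and is \emph{nonanticipative}: for every $t$, the output on
$[0,t]$ depends only on the input on $[0,t]$. \emph{Pursuit can be completed} if
there are a strategy and a number $T$ such that every admissible $v$ leads to
$x_i(t)=y(t)$ for some $i$ and some $t\le T$.
\end{definition}

\begin{definition}
A \emph{strategy of the evader} acts at times $0=\tau_0<\tau_1<\cdots$. At
$\tau_k$ it selects $\tau_{k+1}$ and the control on $[\tau_k,\tau_{k+1}]$ from
the history on $[0,\tau_k]$. Against all admissible controls of the pursuers, it
must produce an admissible $v$, with $\tau_k\to\infty$. \emph{Evasion is
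possible} if some strategy guarantees $y(t)\ne x_i(t)$ for all $i$ and all
$t\ge0$.
\end{definition}

Strategies of the two sides generate a play step by step, so the two outcomes
exclude each other. This could fail if both sides were merely nonanticipative
\cite{blw}.

\begin{problem}
Determine for which resources $\rho_i,\sigma$ pursuit can be completed in the
game \eqref{game}--\eqref{constr}, and for which evasion is possible.
\end{problem}

\section{Main results}

When $m=1$ we omit the index $i$. Let $\mathcal K$ be the family of open convex
sets $K$ with $0\in K\ne\R^n$. Define
\begin{equation}\label{kappa}
\kappa(F,G)=\inf_{\ell\ne0}\ \inf_{K\in\mathcal K}\ \sup_{q\in\partial K}
\frac{G^*(q+\ell)}{F^*(q)}.
\end{equation}
We shall see that $0<\kappa<\infty$.

We call $N$ an \emph{$F$-retract} if there is a map $\pi:\R^n\to N$ that fixes
the points of $N$ and satisfies $F(\pi(a)-\pi(b))\le F(a-b)$ for all $a,b$.
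Every convex body is an $F$-retract in the following two cases.
\begin{itemize}
\item $F$ is Euclidean. Here $\pi$ is the nearest point map.
\item $n=2$ and $F$ is a norm. This is the theorem of Karlovitz \cite{kar} that
every nonempty closed convex subset of a normed plane is a nonexpansive retract.
\end{itemize}

\begin{theorem}\label{main}
Let $m=1$ and $1<p\le\infty$. Let $F,G$ be arbitrary gauges, and put
$\kappa=\kappa(F,G)$.
\begin{enumerate}
\item[(a)] If $\rho>\kappa\sigma$, a free pursuer can complete pursuit from
every initial position. So can a confined pursuer if $N$ is an $F$-retract.
\item[(b)] If $\rho<\kappa\sigma$, or if $\rho=\kappa\sigma$ and $p<\infty$,
evasion is possible from every initial position, even against a free pursuer.
\end{enumerate}
\end{theorem}

For norms, the sets $K$ can be eliminated from \eqref{kappa}. We also compare
$\kappa$ with the second approximation, Gelfand and Kolmogorov numbers
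\cite{pie} of the identity map $(\R^n,G)\to(\R^n,F)$:
\begin{gather*}
a_2=\min_{\operatorname{rank}S\le1}\ \max_{G(v)\le1}F(v-Sv),\qquad
c_2=\inf_{\ell\ne0}\ \max_{G(v)\le1,\ \ell\cdot v=0}F(v),\\
d_2=\inf_{e\ne0}\ \max_{G(v)\le1}\ \min_{\lambda\in\R}F(v+\lambda e).
\end{gather*}

\begin{theorem}\label{values}
If $F$ and $G$ are norms, then
\begin{equation}\label{finite}
\kappa=\inf_{\ell\ne0}\ \sup_{\ell\cdot v=1}\ \inf_{z\ne0}\
\max\left\{\frac{F(v+z)}{G(v)},\
\sup_{\ell\cdot v'=1}\ \min_{\lambda\ge1}\frac{F(v'+\lambda z)}{G(v')}\right\}
\end{equation}
and $\max\{c_2,d_2\}\le\kappa\le a_2$. Moreover:
\begin{enumerate}
\item[(a)] $\kappa=d_2$ if $F$ is Euclidean, and $\kappa=c_2$ if $G$ is Euclidean;
\item[(b)] $\kappa=\min_{v\ne0}F(v)/G(v)$ if $n=2$;
\item[(c)] if $F(u)^2=u\cdot Au$ and $G(v)^2=v\cdot Bv$, then
$\kappa^2=\lambda_2(B^{-1}A)$, the second largest eigenvalue counted with
multiplicity.
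\end{enumerate}
\end{theorem}

\begin{theorem}\label{many}
Let the pursuers be free or confined, and put $\kappa_i=\kappa(F_i,G)$. Assume
that either
\begin{enumerate}
\item[(i)] $n=2$, all gauges are norms, and $1<p<\infty$; or
\item[(ii)] $n\ge2$, all gauges are Euclidean, and $1<p\le2$.
\end{enumerate}
If
\begin{equation}\label{sum}
\sum_{i=1}^m(\rho_i/\kappa_i)^p>\sigma^p,
\end{equation}
pursuit can be completed from every initial position. Otherwise evasion is
possible from every initial position.
\end{theorem}

In particular, under the constraints
$\int_0^\infty u_i\cdot A_iu_i\,dt\le\rho_i^2$ and
$\int_0^\infty v\cdot Bv\,dt\le\sigma^2$ with positive definite matrices, the
pursuers win if and only if
$$\sum_{i=1}^m\frac{\rho_i^2}{\lambda_2(B^{-1}A_i)}>\sigma^2.$$

\subsection{Construction of the pursuer's strategy}

Call a pair $(\ell,K)$, with $\ell\ne0$ and $K\in\mathcal K$, an
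\emph{$r$-barrier} if
\begin{equation}\label{barrier}
G^*(q+\ell)\le rF^*(q)\qquad\text{for all }q\in\partial K.
\end{equation}
Such a pair exists if $r>\kappa$ and does not exist if $r<\kappa$. Given a
barrier, put
$$w=h_K,\qquad D=\{z:\ w(z)<\infty\},\qquad M=\operatorname{span}D.$$
The function $w$ is sublinear and lower semicontinuous. Since $0\in K$ and $K$
is open, $w\ge cF$ for some $c>0$. Since $K\ne\R^n$, the convex cone $D$ is not
$\{0\}$.

\begin{lemma}\label{dich}
Let $(\ell,K)$ be an $r$-barrier. Every $v\in\R^n$ has at least one of the
following two properties.
\begin{enumerate}
\item[(I)] For each $z\in D\setminus\{0\}$ there is $\lambda\ge0$ with
$F(v+\lambda z)\le rG(v)$ and $\lambda w(z)\ge\ell\cdot v$.
\item[(II)] There is $u$ with $F(u)\le rG(v)$ and $w(v-u)+\ell\cdot v\le0$.
\end{enumerate}
In addition, every $v$ has the following property.
\begin{enumerate}
\item[(III)] There is $u$ with $F(u)\le rG(v)$ and $v-u\in M$.
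\end{enumerate}
\end{lemma}

\begin{proof}
Let $U=\{u: F(u)\le rG(v)\}$, so that $h_U=rG(v)F^*$. Since $U$ is compact and
convex, the minimax theorem gives the following fact. If $X$ is a nonempty
convex set and $q\cdot v+\alpha\le h_U(q)$ for all $q\in X$, then a single
$u\in U$ satisfies $q\cdot v+\alpha\le q\cdot u$ for all $q\in X$.

The set $B=\{q:(q+\ell)\cdot v>h_U(q)\}$ is convex, and by \eqref{barrier} it
misses $\partial K$. Hence $B\cap K=\emptyset$ or $B\subset K$. In the first
case, the fact with $X=K$ and $\alpha=\ell\cdot v$ gives (II).

In the second case, let $z\in D\setminus\{0\}$. The half-space
$X=\{q:q\cdot z\ge w(z)\}$ misses the open set $K$, and hence misses $B$. So
some $u\in U$ satisfies $q\cdot(u-v)\ge\ell\cdot v$ on $X$. As this linear
function of $q$ is bounded below on $X$, we have $u-v=\lambda z$ with
$\lambda\ge0$. Its infimum on $X$ is $\lambda w(z)$. This gives (I).

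Finally, $\overline K=\{q:q\cdot z\le w(z)\text{ for all }z\in D\}$ is invariant
under translations by $M^\perp$, and so is $\partial K$. Take
$q_0\in\partial K$ and $q\in M^\perp$, write \eqref{barrier} at $q_0+tq$, divide
by $t$, and let $t\to\infty$. We get $G^*(q)\le rF^*(q)$, so
$q\cdot v\le h_U(q)$ on $M^\perp$. The fact with $X=M^\perp$ and $\alpha=0$
gives (III).
\end{proof}

The sets of pairs $(v,u)$ in (II) and in (III) are closed, and their sections in
$u$ are convex and locally uniformly bounded. Hence the set $\Omega$ of vectors
$v$ with property (II) is closed. Let $u^1(v)$, $v\in\Omega$, and $u^0(v)$,
$v\in\R^n$, be the vectors of least Euclidean length in (II) and (III),
respectively. For $v\notin\Omega$ and $z\in D\setminus\{0\}$, let $\lambda(v,z)$
be the largest $\lambda$ in (I). All three are Borel functions of $v$.

\begin{lemma}\label{pursuit}
Suppose that an $r$-barrier exists. For every $\eps>0$ and $x_0\in\R^n$ there is
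$T$ such that, for each $y_0\in N$, a free pursuer has a nonanticipative
response that catches every admissible evader by the time $T$ and satisfies
$\|F(u)\|_p\le r\sigma+\eps$.
\end{lemma}

\begin{proof}
Put $z=y-x$ and $d=\operatorname{diam}N$, and fix $a\in N$. Choose $e\in D$ and
$\beta>0$ so that $E=\{z\in M:|z-e|\le\beta\}$ lies in the relative interior of
$D$. The convex function $w$ is bounded on $E$.

There are three stages. In each of them $F(u)\le rG(v)+g$, where the $L^p$ norm
of $g$ over the stage is at most $\eps/3$. After capture we set $u=0$. The
positive constants $\delta,\Lambda,\delta'$ below are chosen in this order.

\emph{Stage 1.} The pursuer goes to $a-\Lambda e$ with a constant velocity.
Since $p>1$, he can do it so slowly that $\|F(u)\|_p\le\eps/3$ on this stage.

\emph{Stage 2.} Let $b$ be the orthogonal projection of $z$ onto $M^\perp$ at
the end of Stage 1. Then $|b|\le d$. If $b\neq0$, the pursuer uses
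$$u=u^0(v)+\delta\,b/|b|$$
for the time $|b|/\delta$. After that $z\in M$. Here $g=\delta F(b/|b|)$ has
norm $O(\delta^{1-1/p})$, which is at most $\eps/3$ for small $\delta$.

By H\"older's inequality, the pursuer's displacement in Stage 2 is at most a
constant $L$ that does not depend on $\Lambda$, $y_0$ or $v$. So at the end of
the stage $|z-\Lambda e|\le d+L$. Take $\Lambda=(d+L)/\beta$. Then
$z\in\Lambda E\subset D$ and $w(z)\le w_0:=\Lambda\max_Ew$.

\emph{Stage 3.} This stage consists of rounds. Suppose that a round starts at
time $\tau$ with $\zeta=z(\tau)\in D\setminus\{0\}$. The pursuer uses
\begin{equation}\label{round}
u=\frac{\delta'\zeta}{F(\zeta)}+
\begin{cases}
u^1(v),& v\in\Omega,\\
v+\lambda(v,\zeta)\zeta,& v\notin\Omega.
\end{cases}
\end{equation}
Then $F(u)\le rG(v)+\delta'$ and $z(t)=\mu(t)\zeta+\xi(t)$, where
\begin{align*}
\mu(t)&=1-\int_\tau^t\Big(\frac{\delta'}{F(\zeta)}
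+\lambda(v,\zeta)\mathbf 1_{v\notin\Omega}\Big)ds,\\
\xi(t)&=\int_\tau^t\big(v-u^1(v)\big)\mathbf 1_{v\in\Omega}\,ds.
\end{align*}
The round ends when $\mu$ reaches $0$, which happens in finite time. During the
round, (I) and (II) give
\begin{align*}
\mu(t)w(\zeta)&\le w(\zeta)-c\delta'(t-\tau)
-\int_\tau^t\ell\cdot v\,\mathbf 1_{v\notin\Omega}\,ds,\\
w(\xi(t))&\le-\int_\tau^t\ell\cdot v\,\mathbf 1_{v\in\Omega}\,ds.
\end{align*}
Since $w$ is sublinear, it follows that
\begin{equation}\label{decrease}
w(z(t))+\ell\cdot y(t)\le w(z(\tau))+\ell\cdot y(\tau)-c\delta'(t-\tau).
\end{equation}
In particular $z$ stays in $D$. So at the end of the round either $z=0$ or a new
round can start.

We have $w\ge0$ and $y\in N$. Summing \eqref{decrease}, we see that the total
length of all rounds is at most $T_3=(w_0+|\ell|d)/(c\delta')$. If there are
finitely many rounds, the last ends with capture. Otherwise their starting times
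$\tau_k$ increase to a finite limit $\tau_\infty$. For $\lambda=\lambda(v,\zeta)$
we have $\lambda F(\zeta)\le F(v+\lambda\zeta)+F(-v)\le rG(v)+F(-v)$. Therefore
the equality $\mu(\tau_{k+1})=0$ yields
$$F(z(\tau_k))\le\int_{\tau_k}^{\tau_{k+1}}\big(\delta'+rG(v)+F(-v)\big)\,ds
\longrightarrow0.$$
By continuity $z(\tau_\infty)=0$, so capture occurs in this case too.

The norm of $g=\delta'$ on Stage 3 is at most $\delta'T_3^{1/p}$, which is at
most $\eps/3$ for small $\delta'$. The lengths of all three stages are bounded
independently of $y_0$ and $v$.
\end{proof}

\subsection{Construction of the evader's strategy}

In the next lemma the evader has to avoid a path $x$ while staying close to a
reference path $\bar y$. For Theorem \ref{main} the reference path will be
constant. Let $U,V,R\subset\R^n$ be compact convex sets containing $0$, and put
$$H(\ell,q)=h_V(q+\ell)-h_U(q)-h_R(\ell).$$
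We use the following conditions.
\begin{enumerate}
\item[(A)] For every $\ell\ne0$ we have $H(\ell,0)>0$, and every
$K\in\mathcal K$ has a boundary point $q$ with $H(\ell,q)>0$.
\item[(B)] For every $z\ne0$ there is $q$ with $q\cdot z>0$ and $H(0,q)>0$.
\end{enumerate}

\begin{lemma}\label{evasion}
Assume {\rm(A)} and {\rm(B)}. For every $\eps>0$ there is $\delta>0$ with the
following property. Let $\omega\ge0$ be locally integrable, and let $x,\bar y$
be absolutely continuous paths with $\dot x\in\omega U$ and
$\dot{\bar y}\in\omega R$. Then there is a path $y$, depending nonanticipatively
on $(\omega,x,\bar y)$, such that $y(0)=\bar y(0)$, $\dot y\in\omega V$,
$|y(t)-\bar y(t)|\le\eps$ for all $t$, and
$$|y(t)-x(t)|\ge\delta\qquad\text{whenever }\int_0^t\omega\,ds\ge\eps.$$
\end{lemma}

\begin{proof}
We may assume that $\omega\equiv1$. Indeed, put $s(t)=\int_0^t\omega$. By
convexity, $x(t')-x(t)\in(s(t')-s(t))U$ for $t<t'$. So $x=X\circ s$ for a
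Lipschitz path $X$ with $\dot X\in U$, and likewise $\bar y=\bar Y\circ s$. If
$Y$ is the response to $(X,\bar Y)$, then $y=Y\circ s$ is as required.
Furthermore, a simultaneous dilation of time and space preserves velocities. So
it is enough to prove the assertion for one value of $\eps$.

Put $z=y-x$ and $\eta=y-\bar y$. Let $L$ be a bound for $|\dot z|$ and
$|\dot\eta|$. Within each manoeuvre below, time is counted from its start.

\emph{Step 1. Restoring the distance.} By (B) and the compactness of the unit
sphere, there are $c>0$, finitely many unit vectors $q_k$, and $v_k\in V$ with
$$q_k\cdot v_k-h_U(q_k)\ge c,\qquad\max_kq_k\cdot z\ge c|z|\quad(z\in\R^n).$$
The evader picks $k$ that maximizes $q_k\cdot z(0)$ and uses $v_k$ for the time
$1/c$. Then $|z(t)|\ge c|z(0)|+ct$. We call this a \emph{separation}. It ends
with $|z|\ge1$ and changes $\eta$ by at most $L/c$.

\emph{Step 2. Advancing in a given direction.} Fix a unit vector $\ell$, and put
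$\Phi_q=\ell\cdot\eta+q\cdot z$. Let $Q$ be the set of all $q$ for which there
is a constant $C\ge1$ with the following property. For every $\alpha\in\R$ and
every starting position with $\Phi_q\ge\alpha$, the evader can nonanticipatively
reach $\ell\cdot\eta\ge\alpha$ within the time $C|z(0)|$, while keeping
\begin{equation}\label{safe}
C|z(t)|\ge\alpha-\ell\cdot\eta(t).
\end{equation}
We claim that $Q=\R^n$.

Clearly $0\in Q$. The set $Q$ is convex: if $q\in[q',q'']$ and
$\Phi_q\ge\alpha$, then $\Phi_{q'}\ge\alpha$ or $\Phi_{q''}\ge\alpha$, and the
evader uses the corresponding rule.

For $v\in V$ put
$$\gamma_v(q)=(q+\ell)\cdot v-h_U(q)-h_R(\ell),\qquad B_v=\{q:\gamma_v(q)>0\}.$$
The sets $B_v$ are open, and their union is $\{q:H(\ell,q)>0\}$. While the
evader uses $v$, we have $\dot\Phi_q\ge\gamma_v(q)$ for every $q$. We show that
\begin{equation}\label{absorb}
B_v\cap Q\ne\emptyset\quad\Longrightarrow\quad B_v\subset Q.
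\end{equation}
Let $q'\in B_v\cap Q$ and $q\in B_v$, and let $\Phi_q\ge\alpha$ initially. Then
initially $\Phi_{q'}\ge\alpha-|q-q'||z(0)|$. The evader uses $v$ until
$\Phi_{q'}\ge\alpha$. This takes at most the time $C_1|z(0)|$, where
$C_1=|q-q'|/\gamma_v(q')$. Meanwhile $\Phi_q$ does not decrease, so
$|q||z|\ge\alpha-\ell\cdot\eta$. At the end $|z|\le(1+LC_1)|z(0)|$, and he
switches to the rule for $q'$. Thus $q\in Q$, which proves \eqref{absorb}.

Since $H(\ell,0)>0$, some $B_v$ contains $0$. By \eqref{absorb}, the open convex
set $K=\inter Q$ contains $0$. Suppose that $K\ne\R^n$. By (A), some
$q\in\partial K$ lies in some $B_v$. This open set meets $K$, so it lies in $Q$.
Then $q\in K$, which is impossible. The claim is proved.

\emph{Step 3. A manoeuvre that can be repeated.} For each unit vector $\ell$ we
construct an \emph{$\ell$-manoeuvre} with these properties. It starts from any
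position with $|z|\ge1$, ends with $|z|\ge1$, and increases $\ell\cdot\eta$ by
at least $2$. It keeps $|z|\ge\delta_\ell$, and its duration lies in
$[t_\ell,T_\ell]$. Here $\delta_\ell,t_\ell,T_\ell$ are positive and do not
depend on the position.

Choose $v\in V$ with $\gamma=\gamma_v(0)>0$, and put $Z=1+2L/\gamma$. If
$|z(0)|>Z$, it suffices to use $v$ for the time $2/\gamma$.

Let $1\le|z(0)|\le Z$. Put $J=3+L/c$ and $\alpha=\ell\cdot\eta(0)+J$. Let $C$ be
a constant from Step 2 that serves all $2n$ vectors $\pm J\sqrt n\,e_j$, where
$e_j$ are the coordinate vectors. One of these vectors $q$ has $q\cdot z(0)\ge J$,
that is, $\Phi_q\ge\alpha$. The evader follows the rule for $q$ until
$\ell\cdot\eta$ first equals $\alpha-1$. This takes at most the time $CZ$, and
\eqref{safe} gives $|z|\ge1/C$ throughout. Then he performs a separation, during
which $|z|\ge c/C$. The total increase of $\ell\cdot\eta$ is at least
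$J-1-L/c=2$.

\emph{Step 4. Staying near the reference path.} The increment $\Delta$ of $\eta$
in an $\ell$-manoeuvre satisfies $|\Delta|\le LT_\ell$. So
$\ell'\cdot\Delta\ge1$ whenever $|\ell'-\ell|<1/(LT_\ell)$. By compactness there
is a finite family of manoeuvres such that, for each unit vector $\ell'$, one of
them guarantees $\ell'\cdot\Delta\ge1$. Let $T$ be the largest $T_\ell$ and
$\delta$ the smallest $\delta_\ell$ in this family.

The evader begins with a separation and then performs manoeuvres of the family
one after another. Each time he chooses one that serves $\ell'=-\eta/|\eta|$, or
any one if $\eta=0$. The durations are bounded below, so this defines $y$ on
$[0,\infty)$, and $|z(t)|\ge\delta$ for $t\ge1/c$. For each manoeuvre,
$$|\eta+\Delta|^2\le|\eta|^2-2|\eta|+L^2T^2.$$
Hence a manoeuvre that starts with $|\eta|\ge L^2T^2/2$ does not end with a
larger $|\eta|$. Therefore $|\eta|\le L/c+L^2T^2/2+2LT$ at all times. The
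assertion holds for any $\eps$ that exceeds this number and $1/c$.
\end{proof}

\begin{lemma}\label{faster}
If $n\ge2$ and $U,R\subset\inter V$, then {\rm(A)} and {\rm(B)} hold.
\end{lemma}

\begin{proof}
We have $H(0,q)>0$ for all $q\ne0$, which gives (B). Let $\ell\ne0$. Then
$H(\ell,q)>0$ outside a large ball, and for $t\ge0$
$$H(\ell,t\ell)=t\big(h_V(\ell)-h_U(\ell)\big)+h_V(\ell)-h_R(\ell)>0.$$
The union of this ray and the exterior of the ball is connected and contains
$0$. If it missed $\partial K$, it would lie in $K$. Its convex hull is $\R^n$,
so this is impossible for $K\in\mathcal K$.
\end{proof}

Apply Lemma \ref{faster} to $U=\{F\le r\}$, $V=\{G\le1\}$ and $R=\{0\}$. It shows
that there is no $r$-barrier for small $r>0$, so $\kappa>0$. Taking a ball for
$K$ in \eqref{kappa} shows that $\kappa<\infty$.

The last lemma turns nonanticipative responses into strategies of the evader.
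Let $\Sigma$ be the $\ell^p$ norm of the vector
$(\rho_1/\kappa_1,\dots,\rho_m/\kappa_m)$, where $\kappa_i=\kappa(F_i,G)$.

\begin{lemma}\label{delay}
Fix $N$, $p$ and the gauges. Suppose that for all resources with
$\Sigma<\sigma$, all initial positions with $y_0\in\inter N$, and all
$t_0\in(0,1]$, there are $\delta>0$ and an admissible nonanticipative response
$y^\circ$ to free pursuers such that
$$|y^\circ(t)-x_i(t)|\ge\delta\qquad(t\ge t_0,\ i=1,\dots,m).$$
Then evasion is possible from every initial position if $\Sigma<\sigma$, and
also if $\Sigma=\sigma$ and $p<\infty$.
\end{lemma}

\begin{proof}
By H\"older's inequality, no player can move farther than $Ch^{1-1/p}$ in time
$h$, where $C$ is a constant. So we can choose $t_0\in(0,1]$ such that capture
on $[0,t_0]$ is impossible for all admissible controls.

Let $\Sigma<\sigma$ and $y_0\in\inter N$. Choose $h>0$ with
$Ch^{1-1/p}<\delta$, and put $y(t)=y^\circ(\max\{t-h,0\})$. This path is
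admissible, and its part on $[kh,(k+1)h]$ is known at time $kh$. As
$|y-y^\circ|<\delta$, there is no capture.

If $\Sigma<\sigma$ and $y_0\in\partial N$, the evader first moves toward an
interior point during $[0,t_0]$. He does it so slowly that his remaining
resource still exceeds $\Sigma$. Then the previous case applies.

Let $\Sigma=\sigma$ and $p<\infty$. The evader stays at rest and examines the
history at the times $kt_0$. If no pursuer has moved yet, the position is the
initial one, and he is safe until the next of these times. Once he finds that a
pursuer has moved, the remaining resources satisfy the strict inequality. He
then applies the previous cases, replacing any exhausted $\rho_i$ by a
sufficiently small positive number.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Choose $r>\kappa$ and $\eps>0$ with $r\sigma+\eps\le\rho$. Lemma
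\ref{pursuit} gives a strategy of a free pursuer $x$. If $N$ is an $F$-retract,
a confined pursuer follows $\pi(x(t))$. This path starts at $x_0$ and is
absolutely continuous, and $F(\frac d{dt}\pi(x))\le F(\dot x)$ almost
everywhere. When $x(t)=y(t)$, we also have $\pi(x(t))=y(t)$.

(b) We verify the hypothesis of Lemma \ref{delay}. Let $\rho/\sigma<r<\kappa$,
and take $U=\{F\le r\}$, $V=\{G\le1\}$, $R=\{0\}$. Then
$H(\ell,q)=G^*(q+\ell)-rF^*(q)$. Condition (A) holds because there is no
$r$-barrier.

Suppose that (B) fails for some $z\ne0$. Take any $\ell\ne0$ and
$K=\{q:q\cdot z<b\}$ with $b>0$. On $\partial K$ we have $G^*(q)\le rF^*(q)$ and
$F^*(q)\ge b/F(z)$. Hence
$$\kappa\le r+G^*(\ell)F(z)/b,$$
which is false for large $b$. So (B) holds.

Put $\theta=\sigma-\rho/r>0$, and apply Lemma \ref{evasion} with
$$\bar y\equiv y_0,\qquad\omega=F(u)/r+\theta\mathbf 1_{[0,t_0]},\qquad
\eps=\min\{\theta t_0,\dist(y_0,\partial N)\}.$$
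The resulting path $y^\circ$ stays in $N$ and satisfies
$\|G(\dot y^\circ)\|_p\le\|\omega\|_p\le\sigma$. For $t\ge t_0$ it keeps the
distance $\delta$ from $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{values}]
For given $\ell\ne0$ and $r>0$, let $Z$ be the set of all $z\ne0$ such that
$\min_{\lambda\ge1}F(v'+\lambda z)\le rG(v')$ whenever $\ell\cdot v'=1$. This
set is bounded. To prove \eqref{finite}, it suffices to show that $\ell$ belongs
to an $r$-barrier if and only if
\begin{equation}\label{primal}
\text{each $v$ with $\ell\cdot v=1$ admits $z\in Z$ with $F(v+z)\le rG(v)$.}
\end{equation}

Assume \eqref{primal}. Then $Z\neq\emptyset$ and $K=\{h_Z<1\}\in\mathcal K$. Let
$q\in\partial K$, so that $h_Z(q)=1$, and let $\ell\cdot v=1$. Each $z\in Z$ with
$q\cdot z>0$ gives $rG(v)F^*(q)\ge q\cdot v+q\cdot z$. Taking the supremum over
$z$, we get $rG(v)F^*(q)\ge(q+\ell)\cdot v$. The vector $z$ in \eqref{primal}
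gives $rG(v)F^*(q)\ge-q\cdot(v+z)\ge-(q+\ell)\cdot v$. By homogeneity and
continuity, $|(q+\ell)\cdot v|\le rG(v)F^*(q)$ for all $v$. This is
\eqref{barrier}.

Conversely, let $(\ell,K)$ be an $r$-barrier, and fix $z_0$ with $w(z_0)=1$. If
$\ell\cdot v>0$, then (II) is impossible, so (I) holds. Hence $Z$ contains every
$z\ne0$ with $w(z)\le1$. Now let $\ell\cdot v=1$, and apply Lemma \ref{dich} to
$-v$. If (II) holds with some $u\ne-v$, then $z=-v-u$ satisfies \eqref{primal}.
In all other cases $F(v-\lambda'z_0)\le rG(v)$ for some $\lambda'\ge0$. Also
$F(v+\lambda z_0)\le rG(v)$ for some $\lambda\ge1$. By convexity, $z=z_0$
satisfies \eqref{primal}. This proves \eqref{finite}.

We keep the same barrier. By (I) and a passage to the limit, every $v$ with
$\ell\cdot v\ge0$ admits $\lambda\ge0$ with $F(v+\lambda z_0)\le rG(v)$. By
symmetry, every $v$ with $\ell\cdot v\le0$ admits such a $\lambda\le0$. Thus
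$d_2\le r$. If $\ell\cdot v=0$, both statements apply, and convexity gives
$F(v)\le rG(v)$. Thus $c_2\le r$. Hence $\max\{c_2,d_2\}\le\kappa$.

Next, let $Sv=(f\cdot v)e$ with $e,f\ne0$, and suppose that $F(v-Sv)\le rG(v)$
for all $v$. By duality, $G^*(q-(q\cdot e)f)\le rF^*(q)$ for all $q$. So
$\ell=-f$ and $K=\{q:q\cdot e<1\}$ form an $r$-barrier. The zero map is a limit
of maps of rank one, and therefore $\kappa\le a_2$.

If $F$ is Euclidean, take for $S$ the $F$-orthogonal projection onto $\R e$.
This gives $a_2\le d_2$. If $G$ is Euclidean or $n=2$, every hyperplane through
$0$ is the range of a projection $I-S$ of $G$-norm one; for $n=2$ this follows
from the Hahn--Banach theorem. This gives $a_2\le c_2$. Assertions (a) and (b)
follow. Assertion (c) is the Courant--Fischer formula for $c_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{many}]
Assume \eqref{sum}. Choose positive numbers $\sigma_i<\rho_i/\kappa_i$ with
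$\sum_i\sigma_i^p>\sigma^p$. The body $N$ is an $F_i$-retract for each $i$. By
Theorem \ref{main}(a) and Lemma \ref{pursuit}, pursuer $i$ catches an evader
with resource $\sigma_i$ within a time $T_i$ that does not depend on the
evader's starting point.

Let the pursuers act on consecutive intervals of lengths $T_1,\dots,T_m$ and
rest at other times. On his interval, pursuer $i$ applies his strategy to the
control $v$, which he replaces by $0$ once the integral of $G(v)^p$ from the
start of the interval reaches $\sigma_i^p$. His control is then admissible. On
at least one of the intervals this integral stays below $\sigma_i^p$, and there
the evader is caught.

For the converse we verify the hypothesis of Lemma \ref{delay}. For each $i$ we
need a projection $P_i$ onto a two-dimensional subspace $\Pi_i$ such that
\begin{equation}\label{plane}
G(P_iu)\le F_i(u)/\kappa_i\qquad(u\in\R^n).
\end{equation}
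In case (i), take $P_i=I$ and use Theorem \ref{values}(b). In case (ii), change
coordinates so that $G=|\cdot|$, and write $F_i(u)^2=u\cdot A_iu$. Let $P_i$ be
the orthogonal projection onto a plane spanned by eigenvectors for the two
largest eigenvalues of $A_i$. Then \eqref{plane} follows from Theorem
\ref{values}(c).

Fix $\theta>0$. We construct paths $y^0\equiv y_0,\ y^1,\dots,y^m$ by induction.
Given $y^{i-1}$, apply Lemmas \ref{evasion} and \ref{faster} in the plane
$\Pi_i$ with
\begin{gather*}
U=R=\Pi_i\cap\{G\le1\},\quad V=(1+\theta)U,\quad x=P_ix_i,\quad
\bar y=P_iy^{i-1},\\
\omega=\max\{G(P_iu_i),G(P_i\dot y^{i-1})\}+\theta\mathbf 1_{[0,t_0]},\\
\eps_i=2^{-i}\min\{\theta t_0,\dist(y_0,\partial N),\delta_1,\dots,\delta_{i-1}\}.
\end{gather*}
Let $\delta_i$ be the constant supplied by Lemma \ref{evasion}. Let $y^i$ be the
sum of the resulting planar path and $(I-P_i)y^{i-1}$. Then
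$|y^i-y^{i-1}|\le\eps_i$ at all times, and $|y^i-x_i|\ge\delta_i$ for
$t\ge t_0$. Therefore $y^\circ=y^m$ is a nonanticipative response that stays in
$N$, and $|y^\circ-x_i|\ge\delta_i/2$ for $t\ge t_0$ and all $i$.

It remains to estimate its cost. We have
$$G(\dot y^i)\le(1+\theta)\Big[\big(G(\dot y^{i-1})^p+G(P_iu_i)^p\big)^{1/p}
+\theta\mathbf 1_{[0,t_0]}\Big].$$
In case (i) this is immediate. In case (ii), orthogonality gives this inequality
with the exponent $2$, and it remains true for $p\le2$. Put
$s_i=\|G(\dot y^i)\|_p$. By \eqref{plane},
$$s_0=0,\qquad
s_i\le(1+\theta)\Big[\big(s_{i-1}^p+(\rho_i/\kappa_i)^p\big)^{1/p}+\theta\Big].$$
The resulting bound on $s_m$ does not depend on the pursuers' controls, and it
tends to $\Sigma<\sigma$ as $\theta\to0$. So $y^\circ$ is admissible for small
$\theta$.
\end{proof}

\section{Discussion and conclusion}

The superiority that one free pursuer needs against a confined evader is
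measured by the single number \eqref{kappa}. It is the same for all convex
bodies and all $p\in(1,\infty]$.

The two sides use different information. In \eqref{round} the pursuer needs the
current velocity $v(t)$, the vector $\zeta$ recorded at the start of the round,
and the scalar $\mu(t)$. The evader never needs the current velocities of the
pursuers, since by Lemma \ref{delay} he reacts to their motion with a positive
delay.

\begin{es}
Consider the constraints \eqref{coord} on a convex body in the plane, with
$\sum_i\rho_{i1}^2>\sigma_1^2$. Take $p=2$, a small $\theta>0$, and
\begin{gather*}
F_i(u)^2=u_1^2+(\rho_{i1}/\rho_{i2})^2u_2^2,\qquad \rho_i=\rho_{i1},\\
G(v)^2=v_1^2+\theta v_2^2,\qquad\sigma^2=\sigma_1^2+\theta\sigma_2^2.
\end{gather*}
For the pursuers \eqref{constr} implies \eqref{coord}, and for the evader
\eqref{coord} implies \eqref{constr}. Theorem \ref{values}(b) gives
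$\kappa_i\le1$, so \eqref{sum} holds for small $\theta$. This recovers the
theorem of \cite{src}, for every position of the body relative to the axes.
\end{es}

\begin{es}
Let a lion with $|u|\le\rho$ chase a man with $|v_j|\le s_j$, where
$s_1\ge\dots\ge s_n>0$, both being confined to a convex body. By Theorem
\ref{values}(a), the square of the lion's critical speed is
$\min_{|e|=1}\max_v\big(|v|^2-(v\cdot e)^2\big)$, where $v$ runs over the
vertices of the velocity box. The mean of $(v\cdot e)^2$ over the vertices is at
most $s_1^2$, and for $e=e_1$ all its values equal $s_1^2$. So the critical
speed is
$$\sqrt{s_2^2+\dots+s_n^2}.$$
It does not depend on the man's largest speed $s_1$.
\end{es}

The bound $a_2$ corresponds to a pursuer who answers $v$ with $(I-S)v$ and adds
a slow drift, as in \cite{src}. In each of the cases (a)--(c) of Theorem
\ref{values} we found that $\kappa=a_2$. This is not true for all norms.

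\begin{es}
Write $\R^5=\R^3\oplus\R^2$. Let $b_1,b_2,b_4$ be the standard basis of $\R^3$,
let $b_3=b_1+b_2$, and let $f_1,f_2$ be the standard basis of $\R^2$. Consider
the segments
$$I_1=[f_1,2f_2],\quad I_2=[2f_1,f_2],\quad I_3=[2f_1,2f_2],\quad I_4=[f_1,f_2].$$
Let the unit ball $U$ of $F$ be the convex hull of the sets $\pm(b_i+I_i)$. Let
the unit ball of $G$ be $\conv\{\pm b_i,\pm\theta f_j\}$, where $\theta>0$ is so
small that $\theta f_1,\theta f_2\in U$. We claim that $\kappa\le1<a_2$.

Take $\ell=(1,1,1,0,0)$ and $K=\{q:q\cdot f_1<1,\ q\cdot f_2<1\}$. For
$q\in\partial K$, the interval $q\cdot I_i$ contains the number $\ell\cdot b_i$.
Hence $|(q+\ell)\cdot b_i|\le F^*(q)$. Also
$|(q+\ell)\cdot\theta f_j|\le F^*(q)$. So $(\ell,K)$ is a $1$-barrier.

If $a_2\le1$, there are a linear form $\varphi$ and a vector $e$ with
$b_i+\varphi(b_i)e\in U$ for all $i$. The projection of $U$ to $\R^3$ is the
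bipyramid
$$\max\{|s_1|,|s_2|,|s_1-s_2|\}+|s_3|\le1$$
with vertices $\pm b_i$. The part of $U$ above $b_i$ is $b_i+I_i$. Since
$0\notin I_i$, all $\varphi(b_i)$ are nonzero. Let $(s_1,s_2,s_3)$ now be the
projection of $e$. The condition for $i=4$ shows that $|s_1|$, $|s_2|$ and
$|s_1-s_2|$ are at most $|s_3|$. The conditions for $i=1,2$ show that they are
at least $|s_3|$. This forces $s_1=s_2=s_3=0$, so $\varphi(b_i)e\in I_i$.

The sum of the two coordinates is at least $1$ on $I_1$ and $I_2$, and it equals
$2$ on $I_3$. Since $\varphi(b_3)=\varphi(b_1)+\varphi(b_2)$, we get
$\varphi(b_1)e=f_1$ and $\varphi(b_2)e=f_2$. This is a contradiction.
\end{es}

\begin{es}\label{thin}
The retraction hypothesis in Theorem \ref{main}(a) cannot be dropped. In
$\R^4=\R^3\oplus\R e_4$, let $G$ be the $\ell^1$ norm. Let $B\subset\R^3$ be the
Euclidean ball of radius $1/\sqrt2$ about $0$, and let
$W=\conv\{0,e_1,e_2,e_3\}$. Let the unit ball of $F$ be the convex hull of $B$
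and $\pm(W+e_4)$. The map $v\mapsto v+(v_1+v_2+v_3)e_4$ shows that
$\kappa\le a_2\le1$. Since $(W-W)/2\subset B$, the restriction of $F$ to $\R^3$
is $\sqrt2\,|\cdot|$. By Theorem \ref{values}(a), the threshold for the
restricted norms is $\sqrt2\cdot\sqrt{2/3}=2/\sqrt3$.

Take $p=\infty$, $\sigma=1$ and $1<\rho<\rho'<2/\sqrt3$. Let
$N=[-1,1]^3\times[-\theta,\theta]$, $x_0=e_1$ and $y_0=0$. Choose $t_0$ as in
the proof of Lemma \ref{delay}. By the proof of Theorem \ref{main}(b), the
evader has a response in $[-1,1]^3$ that keeps a distance $\delta>0$, for
$t\ge t_0$, from every path in $\R^3$ of $F$-speed at most $\rho'$. Neither
$t_0$ nor $\delta$ depends on $\theta$.

Let $\hat x$ be the projection to $\R^3$ of the path of a confined pursuer,
extended by $x_0$ to negative times. Put
$\tilde x(t)=h^{-1}\int_{t-h}^t\hat x\,ds$. As $F(e_4)\le1$, the $F$-speed of
$\tilde x$ is at most $\rho+2\theta/h$. Choose $h$ so small that
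$|\tilde x-\hat x|\le\delta/2$ for every admissible pursuer, and then $\theta$
so small that $\rho+2\theta/h\le\rho'$. The response to $\tilde x$, slightly
delayed, evades the confined pursuer, although $\rho>\kappa\sigma$.
\end{es}

Three questions are not settled here. They are the critical case
$\rho=\kappa\sigma$ for $p=\infty$, the threshold for a confined pursuer when
$N$ is not an $F$-retract, and the exact condition for several pursuers outside
the cases of Theorem \ref{many}.

\begin{thebibliography}{99}

\bibitem{abr} Abrahamsen, M., Holm, J., Rotenberg, E., Wulff-Nilsen, C.,
Escaping an infinitude of lions, arXiv:2012.11181, (2020)

\bibitem{src} Alias, I.A., Ibragimov, G., Ferrara, M., Salimi, M., Monsi, M.,
Differential game of many pursuers with integral constraints on a convex set in
the plane, arXiv:1505.00054, (2015)

\bibitem{bla} Blackwell, D., An analog of the minimax theorem for vector
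payoffs, Pacific Journal of Mathematics, 6, 1--8, (1956)

\bibitem{blw} Bollob\'as, B., Leader, I., Walters, M., Lion and man -- can both
win?, Israel Journal of Mathematics, 189, 267--286, (2012)

\bibitem{che} Chernous'ko, F.L., A problem of evasion from many pursuers,
Journal of Applied Mathematics and Mechanics, 40(1), 11--20, (1976)

\bibitem{chi} Chikrii, A.A., Conflict-Controlled Processes, Kluwer, Dordrecht,
(1997)

\bibitem{cro} Croft, H.T., ``Lion and man'': a postscript, Journal of the London
Mathematical Society, 39, 385--390, (1964)

\bibitem{fis} Ferrara, M., Ibragimov, G.I., Salimi, M., Pursuit-evasion game of
many players with coordinate-wise integral constraints on a convex set in the
plane, Atti della Accademia Peloritana dei Pericolanti, 95(2), A6, (2017)

\bibitem{ibr} Ibragimov, G.I., A game problem on a closed convex set, Siberian
Advances in Mathematics, 12(3), 16--31, (2002)

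\bibitem{isa2} Ibragimov, G.I., Salimi, M., Amini, M., Evasion from many
pursuers in simple motion differential game with integral constraints, European
Journal of Operational Research, 218, 505--511, (2012)

\bibitem{sal} Ibragimov, G., Salleh, Y., Simple motion evasion differential game
of many pursuers and one evader with integral constraints on control functions
of players, Journal of Applied Mathematics, Article ID 748096, (2012)

\bibitem{is} Ibragimov, G., Satimov, N., A multiplayer pursuit differential game
on a closed convex set with integral constraints, Abstract and Applied Analysis,
Article ID 460171, (2012)

\bibitem{isa} Isaacs, R., Differential Games, John Wiley \& Sons, New York,
(1965)

\bibitem{iva} Ivanov, R.P., Simple pursuit-evasion on a compact convex set,
Doklady Akademii Nauk SSSR, 254(6), 1318--1321, (1980)

\bibitem{kar} Karlovitz, L.A., The construction and application of contractive
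retractions in 2-dimensional normed linear spaces, Indiana University
Mathematics Journal, 22, 473--481, (1972)

\bibitem{lit} Littlewood, J.E., A Mathematician's Miscellany, Methuen, London,
(1953)

\bibitem{nik} Nikol'skii, M.S., The direct method in linear differential games
with integral constraints, Upravlyaemye Sistemy, 2, 49--59, (1969)

\bibitem{pet} Petrosyan, L.A., Differential Pursuit Games, Izdat. Leningrad.
Univ., Leningrad, (1977)

\bibitem{pie} Pietsch, A., $s$-Numbers of operators in Banach spaces, Studia
Mathematica, 51, 201--223, (1974)

\bibitem{pon} Pontryagin, L.S., Selected Works, MAKS Press, Moscow, (2004)

\bibitem{pm} Pontryagin, L.S., Mishchenko, E.F., The problem of evasion in
linear differential games, Differentsial'nye Uravneniya, 7(3), 436--445, (1971)

\end{thebibliography}
\end{document}
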